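\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{Eigenvalue Phase Transition of the Spiked Mixture Model with Many Subpopulations and General Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint January 2027}{}
\maketitle

\begin{abstract}
In the spiked mixture model (SMM), each of $n$ noisy observations in $\R^d$ contains one of $K$ signals, selected at random and multiplied by a Gaussian amplitude. Delacour and Van de Plas located the phase transition of its top covariance eigenvalues for fixed $K$, fixed energies and probabilities, and white Gaussian noise. We prove a non-asymptotic version for all $K,d,n$ and for any noise that is independent of the labels and amplitudes. If either of two explicit parameters is small, the eigenvalues above the top noise eigenvalue are approximated by the solutions of a $K\times K$ equation, and both exponents in our error bound are optimal. We then find the range of validity of this equation. Assume that the signal and noise covariances are bounded and that each subpopulation has at least one expected observation. The equation is asymptotically exact under all bounded reweightings of the energies if and only if the $k$th largest energy is $o(n/\log(ek))$, uniformly in $k\le\min(K,d)$. At the boundary of this range, for white Gaussian noise, $d$ proportional to $n$, and of order $n/\log n$ orthogonal copies of a fixed mixture, we obtain a different transition with a strictly lower threshold.
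\end{abstract}

\section{Introduction}
Measurements such as spectral images often consist of many subpopulations, each with its own signature. A common way to find these signatures is to look for eigenvalues of the sample covariance matrix that exceed those of the noise. For a single signal in white noise, such an eigenvalue appears once the signal strength passes the Baik--Ben~Arous--P\'ech\'e (BBP) threshold \cite{bbp}.

The spiked mixture model (SMM) describes data in which every observation carries one of $K$ signals, or spikes. Delacour and Van de Plas \cite{dv} showed that its top eigenvalues follow the BBP formula, applied to the eigenvalues of a Gram matrix that combines the correlations, energies and probabilities of the spikes. Their theorem fixes $K$, the energies and the probabilities, and it assumes white Gaussian noise. They also treat an example with two orthogonal spikes, one of which is rare and intense.

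Real noise can be correlated across both features and observations, and the number of subpopulations can be large. In this paper, we let the noise be any matrix independent of the labels and amplitudes, and we let all mixture parameters depend on the sample size $n$. We locate the eigenvalues above the noise spectrum, with absolute constants, provided that the subpopulations are either not too intense or not too rare. Under the boundedness and sampling assumptions of Theorem~\ref{thm:range}, the condition on the intensities is also necessary for the formula to survive bounded reweighting. For Gaussian noise and of order $n/\log n$ orthogonal groups of spikes, we show that the groups with atypically large samples determine a new threshold.

Section~\ref{sec:model} presents the model, three theorems and some examples. Section~\ref{sec:proof} proves the first two theorems, using estimates from Appendices~\ref{app:conc} and~\ref{app:gauss}. Appendix~\ref{app:crit} proves the third, and Appendix~\ref{app:opt} shows that the error exponents are optimal.

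\subsection{Related Works}
Signal-plus-noise matrices of fixed rank were analyzed by Benaych-Georges and Nadakuditi \cite{bgn}, and a matrix-valued outlier equation for colored Gaussian noise appears in \cite{cchm}. Wang, Wu and Fan \cite{wwf} allow dependent features, with finitely many distinct spikes and concentrated quadratic forms.

The closest results at growing rank are those of Huang \cite{huang} and, for rectangular matrices, Shmalo \cite{shmalo}. Both reach rank $o(n)$. The outlier theorem of \cite{shmalo} assumes that the noise resolvent is asymptotically scalar on the signal subspaces, which is verified for general noise when both signal frames are Haar distributed. Its conclusion involves the realized singular values of the signal. In our setting, the left frame is arbitrary and may be aligned with the noise, the right frame can be very sparse, and the conclusion involves the mixture parameters. We borrow the idea of counting outliers by inertia from \cite{huang,shmalo}, and our Lemma~\ref{lem:gauss} is essentially a result of \cite{shmalo}. For Gaussian noise, the new points are the sharp condition, its necessity, and the transition at its boundary.

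Given the labels and the noise, the data matrix is Gaussian, so the inequalities of Bandeira, Cipolloni, Schr\"oder and van Handel \cite{bcsv} apply. They compare its spectrum, as a set, with that of a free operator depending on the labels. For bounded norms and $d\asymp n$, their error bound vanishes when the energies are $o(n/\log^3n)$. The logarithmic factor was sharpened in \cite{bknpw} for upper bounds on the norm of a centered Gaussian matrix. Our estimates are two-sided and identify each outlier with its multiplicity.

Our concentration bound, Lemma~\ref{lem:conc}, is of the type introduced by Rudelson \cite{rud}; see \cite{pmt} for quadratic forms in matrices with independent entries. Its proof uses the matrix-valued Laplace parameter of Ahlswede and Winter \cite{aw}. Rearranged variances weighted by $\log k$ occur in \cite{vh}. The mechanism behind Theorem~\ref{thm:crit} is analogous to the creation of outliers by high-degree vertices in critical Erd\H{o}s--R\'enyi graphs \cite{adk}.

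\subsection{Notation}
\begin{itemize}
\item For a symmetric matrix $B$, the eigenvalues are $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$, and $n_-(B)$ is the number of negative ones. If $B\succeq0$, we set $\lambda_i(B)=0$ when $i$ exceeds its size.
\item $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\xi\|_{L^t}=(\E|\xi|^t)^{1/t}$.
\item $B\oplus B'$ is block diagonal, $x\vee y=\max(x,y)$, and $\cH(B)=\left[\begin{smallmatrix}0&B\\B^\T&0\end{smallmatrix}\right]$.
\item $c$ and $C$ are positive absolute constants whose values may change from line to line.
\end{itemize}

\section{The SMM with general noise and its phase transitions}\label{sec:model}
Consider observations
\begin{equation}\label{eq:model}
y_j=\alpha_j\sqrt{\beta_{z_j}}\,v_{z_j}+\varepsilon_j\in\R^d,\qquad 1\le j\le n.
\end{equation}
The amplitudes $\alpha_j\sim N(0,1)$ and the labels $z_j\in\{1,\dots,K\}$ are all independent, with $\mathbb P(z_j=k)=\pi_k>0$. The energies $\beta_k$ are nonnegative and the spikes $v_k$ are unit vectors. The noise vectors and the spikes may have any joint law, as long as they are independent of the amplitudes and labels. We may therefore condition on them. Put
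\[
S=\frac1n\sum_{j}y_jy_j^\T,\qquad Z=\frac1n\sum_j\varepsilon_j\varepsilon_j^\T,\qquad
\Phi=\big[\sqrt{\pi_1\beta_1}\,v_1\ \cdots\ \sqrt{\pi_K\beta_K}\,v_K\big],\qquad L=\Phi^\T\Phi .
\]

We speak of the \emph{Gaussian regime} when the $\varepsilon_j$ are i.i.d.\ $N(0,I_d)$, independent of the spikes, and $d/n\to\gamma\in(0,\infty)$. In this regime, let $b=(1+\sqrt\gamma)^2$ and
\[
\psi(\ell)=\begin{cases}(1+\ell)(1+\gamma/\ell)&\text{if }\ell>\sqrt\gamma,\\ b&\text{otherwise.}\end{cases}
\]
The theorem of \cite{dv} states that $\lambda_i(S)-\psi(\lambda_i(L))\to0$ almost surely in the Gaussian regime, when $i,K,\pi_k,\beta_k$ are fixed and the correlations $v_k^\T v_l$ converge.

For general noise, we replace $L$ by the $K\times K$ matrix function
\begin{equation}\label{eq:M}
M(x)=\Big(1+\frac1n\Tr\big[Z(xI-Z)^{-1}\big]\Big)\,\Phi^\T(xI-Z)^{-1}\Phi,\qquad x>\lambda_1(Z).
\end{equation}
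It is positive semidefinite and decreases to zero. The predicted eigenvalue locations are
\begin{equation}\label{eq:rho}
\rho_i=\inf\{x>\lambda_1(Z):\ \lambda_i(M(x))\le1\}.
\end{equation}
Thus $\rho_i$ leaves the noise spectrum exactly when $\lim_{x\downarrow\lambda_1(Z)}\lambda_i(M(x))>1$.

Sort the energies as $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$ and, separately, the probabilities as $\pi_{(1)}\le\pi_{(2)}\le\cdots$. For $t\ge1$, we measure intensity and rarity by
\[
\tau_t=\max_{k\le\min(K,d)}\frac{\beta_{(k)}(t+\log k)}{n},\qquad
\kappa_t=\max_{k\le K}\frac{t+\log k}{n\pi_{(k)}} .
\]

\begin{theorem}[SMM phase transition for general noise]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Fix any $n,d,K$, any mixture parameters, any spikes and any noise vectors. Let $t\ge1$, let $i\le d$ satisfy $\rho_i>0$, and suppose that
\[
\delta:=\min\big\{(\tau_t/\rho_i)^{1/3},\ \kappa_t^{1/2}\big\}\le c .
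\]
Then, with probability at least $1-4e^{-t}$,
\[
\big|\lambda_i(S)\vee\lambda_1(Z)-\rho_i\big|\le C\delta\rho_i .
\]
The statement becomes false if either of the exponents $1/3$ and $1/2$ is increased.
\end{theorem}

The theorem requires no limiting noise spectrum, no gap between the $\rho_i$, and no distance from the threshold.

We next consider sequences of models indexed by $n$. A subpopulation for which the prediction is wrong may be hidden below the noise edge or below other subpopulations. We therefore ask that the prediction also hold after changing the gains. A \emph{bounded reweighting} replaces each $\beta_k$ by $g_k\beta_k$, where the $g_k\ge0$ may depend on $n$ and are bounded uniformly in $k$ and $n$. The choice $g_k=1$ gives the original model.

\begin{theorem}[Range of validity]\label{thm:range}
Let the spikes be deterministic, and let them and $d,K,\pi_k,\beta_k$ depend on $n\to\infty$. Assume that $\lambda_1(L)\le C_1$ and $\mathbb P(\lambda_1(Z)\le C_1)\to1$ for some constant $C_1$.
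\begin{enumerate}
\item[(i)] If $\tau_1\to0$, then for every bounded reweighting,
\begin{equation}\label{eq:gen}
\max_{i\le d}\big|\lambda_i(S)\vee\lambda_1(Z)-\rho_i\big|\to0\quad\text{in probability.}
\end{equation}
\item[(ii)] If $\tau_1\to0$ in the Gaussian regime, then for every bounded reweighting and every $i_n=o(n)$,
\begin{equation}\label{eq:white}
\max_{i\le i_n}\big|\lambda_i(S)-\psi(\lambda_i(L))\big|\to0\quad\text{in probability.}
\end{equation}
The convergence is almost sure if $\beta_{(1)}=o(n/\log n)$.
\item[(iii)] Suppose that $n\pi_k\ge1$ for all $k$ and that $\tau_1\not\to0$. Then there is a bounded reweighting for which \eqref{eq:gen} fails already at $i=1$. In the Gaussian regime, the same is true of \eqref{eq:white}.
\end{enumerate}
\end{theorem}

After conditioning on the spikes, the theorem of \cite{dv} is the case of fixed parameters in (ii).

Our last theorem treats a family in which $\tau_1$ has a positive limit. Fix a mixture with $K_0$ components, probabilities $p_l>0$, energies $\beta^0_l>0$ and correlation matrix $(\theta_{l,l'})$, and call its Gram matrix $L_0$. Its \emph{$N$-fold copy} has components $(a,l)$, for $a\le N$ and $l\le K_0$, with probabilities $p_l/N$, energies $N\beta_l^0$, and correlations $v_{a,l}^\T v_{a',l'}=\theta_{l,l'}1_{\{a=a'\}}$. Then $L=I_N\otimes L_0$, so the prediction $\psi(\lambda_1(L))$ does not depend on $N$.

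\begin{theorem}[Critical number of subpopulations]\label{thm:crit}
Consider the $N$-fold copy in the Gaussian regime, with $(N\log N)/n\to\chi\in(0,\infty)$. Let $\cI(x)=\frac12(x-3x^{1/3}+2)$ and
\[
\ell_\chi=\max\Big\{\lambda_1\big(L_0^{1/2}\Diag(x)L_0^{1/2}\big):\ x\in[1,\infty)^{K_0},\ \sum_lp_l\,\cI(x_l)\le\chi\Big\}.
\]
Then $\ell_\chi>\lambda_1(L_0)$, and $\lambda_i(S)\to\psi(\ell_\chi)$ in probability for every fixed $i$.
\end{theorem}

Three examples illustrate these results.
\begin{itemize}
\item For fixed $K$ and $\pi_k$, we have $\kappa_t=O(t/n)$. Theorem~\ref{thm:main} gives a relative error of order $n^{-1/2}$, uniformly over the dimension, the energies, the correlations and the noise.
\item For fixed $K$ and bounded $\pi_k\beta_k$ in the Gaussian regime, \eqref{eq:white} holds for arbitrary correlations whenever $\beta_{(1)}=o(n)$. For $K$ equally likely subpopulations with bounded $L$, it holds whenever $K\log(eK)=o(n)$.
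\item Take $N$ equally likely orthogonal spikes of equal energy in the Gaussian regime, with $N\log N\sim2n$. Since $\cI(8)=2$, the threshold for $\pi_k\beta_k$ drops from $\sqrt\gamma$ to $\sqrt\gamma/8$.
\end{itemize}

\section{Decomposition of the signal \& proof of the phase transition}\label{sec:proof}
We first express the problem through eigenvalue counts and list the facts that we need. The remaining subsections establish them.

\subsection{Prelude (linearization and eigenvalue counts)}
Let $X$ and $A$ be the $d\times n$ matrices with columns $\varepsilon_j/\sqrt n$ and $\alpha_j\sqrt{\beta_{z_j}/n}\,v_{z_j}$. Then
\[
S=(X+A)(X+A)^\T,\qquad Z=XX^\T,\qquad \Sigma:=\E AA^\T=\Phi\Phi^\T .
\]
For $s>\|X\|$, the resolvent $G(s)=(sI-\cH(X))^{-1}$ is positive definite. Its diagonal blocks are $G_{11}=(sI-Z/s)^{-1}$ and $G_{22}=(sI-X^\T X/s)^{-1}$. The function $m(s)=\frac1n\Tr G_{22}(s)$ is decreasing, and
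\[
m(s)\ge1/s,\qquad M(s^2)=m(s)\,\Phi^\T G_{11}(s)\Phi .
\]
Since $\|G(s)\|\le1/(s-\|X\|)$, this gives
\begin{equation}\label{eq:crude}
\sqrt{\rho_1}\le\|X\|+\sqrt{\lambda_1(L)} .
\end{equation}

For $s>\|X\|$ and $Q\succeq0$, define
\[
\cN(s)=n_-\big(sI-\cH(X+A)\big),\qquad \cN_Q(s)=n_-\big(sI-Z/s-m(s)Q\big).
\]
Conjugation by $G_{11}^{1/2}$ shows that $\cN_{UU^\T}(s)$ is the number of eigenvalues of $m(s)U^\T G_{11}(s)U$ that exceed $1$. Hence
\begin{equation}\label{eq:counts}
\cN(s)=\#\{i:\lambda_i(S)>s^2\},\qquad \cN_\Sigma(s)=\#\{i:\rho_i>s^2\}.
\end{equation}
The central step is a comparison of these two counts.

\begin{proposition}[Comparison of counts]\label{prop:count}
There is an absolute constant $C_0\ge1$ such that the following holds. Let $t\ge1$ and $\eta>0$, and let $s$ satisfy
\begin{equation}\label{eq:hyp}
s\ge\|X\|+2\eta,\qquad \eta\ge C_0\min\{(s\tau_t)^{1/3},\ s\sqrt{\kappa_t}\}.
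\end{equation}
Then, with probability at least $1-2e^{-t}$,
\[
\cN(s+\eta)\le\cN_\Sigma(s-\eta)\qquad\text{and}\qquad\cN(s-\eta)\ge\cN_\Sigma(s+2\eta).
\]
\end{proposition}

Its proof rests on three facts:
\begin{enumerate}
\item The signal splits into a strong part, whose random factor is isotropic, and a weak part.
\item The resolvent, compressed onto these factors, lies between two deterministic block-diagonal matrices. The random error is absorbed by shifting $s$ by $\eta$.
\item The weak part can be removed from the counts at the cost of further shifts by $\eta$.
\end{enumerate}
They are proved in Sections~\ref{sec:split}, \ref{sec:sand} and~\ref{sec:weak}. Sections~\ref{sec:loc} and~\ref{sec:nec} then deduce the theorems.

Until the end of Section~\ref{sec:weak}, we assume \eqref{eq:hyp} and write $G=G(s)$, $m=m(s)$ and $q^2=\frac1n\Tr(G^2)_{22}$. Since $\|G\|\le1/(2\eta)$ and $G_{22}^2\preceq(G^2)_{22}$,
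\begin{equation}\label{eq:mq}
1/s\le m\le\|G_{22}\|_F/\sqrt n\le q,\qquad \eta q^2\le m/2 .
\end{equation}
The spectral theorem also gives
\begin{equation}\label{eq:shift}
G(s+\eta)\preceq G-\tfrac\eta2G^2,\qquad G+\tfrac\eta2G^2\preceq G(s-\eta).
\end{equation}

\subsection{Strong and weak parts of the signal}\label{sec:split}
We call $W\in\R^{p\times n}$ a \emph{mixture matrix} if its columns are $\alpha_jw_{z_j}$ for deterministic $w_1,\dots,w_K\in\R^p$. With $w_{(k)}$ denoting these vectors in order of decreasing norm, put
\begin{equation}\label{eq:omega}
\Sigma_W=\E WW^\T,\qquad \omega_t(W)=\max_{k\le\min(K,p)}\|w_{(k)}\|^2(t+\log k).
\end{equation}

\begin{lemma}\label{lem:split}
Let $\epsilon=\eta/(4m)$. We can write $A=UV+U'V'$, where $U,U'$ are deterministic and $W=\left[\begin{smallmatrix}V\\V'\end{smallmatrix}\right]$ is a mixture matrix, in such a way that
\[
\|U'\|^2\le\epsilon,\qquad \Sigma_W=I_r\oplus D\ \text{ with }\ 0\preceq D\preceq I,\qquad \sqrt{\omega_t(W)}\le2\eta q/C_0 .
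\]
Here $r$ is the number of rows of $V$, and empty blocks are allowed. In particular, $UU^\T\preceq\Sigma\preceq UU^\T+\epsilon I$.
\end{lemma}
\begin{proof}
If $\eta\ge C_0s\sqrt{\kappa_t}$, take $U=\Phi$, $w_k=e_k/\sqrt{n\pi_k}\in\R^K$, and no weak part. Then $\Sigma_W=I_K$, and $\omega_t(W)=\kappa_t\le(\eta q/C_0)^2$ by \eqref{eq:mq}.

Otherwise $\eta^3\ge C_0^3s\tau_t$. Diagonalize $\Sigma=O\Diag(\ell_j)O^\T$ with $\ell_1\ge\dots\ge\ell_d$, and let $r=\#\{j:\ell_j>\epsilon\}$. Set
\[
[\,U\ \ U'\,]=O\Diag(\ell_j\vee\epsilon)^{1/2},\qquad W=[\,U\ \ U'\,]^{-1}A,
\]
where $U$ has $r$ columns. Then $\Sigma_W=\Diag(\ell_j/(\ell_j\vee\epsilon))$ and $\|w_k\|^2\le\beta_k/(n\epsilon)$. Therefore
\[
\omega_t(W)\le\frac{\tau_t}{\epsilon}\le\frac{4m\eta^2}{C_0^3s}\le\frac{4\eta^2q^2}{C_0^2}.
\]
In both cases, the last assertion follows from $\Sigma=UU^\T+U'DU'^\T$.
\end{proof}

\subsection{Bounds on the compressed resolvent}\label{sec:sand}
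Let $P=U\oplus W^\T$, and define
\[
\Gamma=P^\T GP=\begin{bmatrix}U^\T G_{11}U&U^\T G_{12}W^\T\\WG_{21}U&WG_{22}W^\T\end{bmatrix},\qquad
\Gamma_\pm=U^\T G_{11}(s\mp\eta)U\ \oplus\ m(s\mp\eta)I_r\ \oplus\ (\pm2m)I .
\]
The third block of $\Gamma_\pm$ corresponds to the rows of $V'$.

\begin{lemma}\label{lem:sand}
If $C_0$ is large enough, then $\Gamma_-\preceq\Gamma\preceq\Gamma_+$ with probability at least $1-2e^{-t}$.
\end{lemma}
\begin{proof}
Write $\omega=\omega_t(W)$, and let $\Pi$ be the orthogonal projector onto the range of $G_{21}U$. Its rank is at most $r\le\Tr\Sigma_W\le n\omega$. Apply Lemma~\ref{lem:conc} with $B=G_{22}$ and with $B=\Pi$. By \eqref{eq:mq} and Lemma~\ref{lem:split}, for large $C_0$ we have, with the stated probability,
\begin{align*}
\|WG_{22}W^\T-m\Sigma_W\|&\le C(\sqrt\omega\,q+\omega/\eta)\le\eta q^2/4,\\
\|W\Pi\|^2&\le r/n+C(\sqrt{\omega r/n}+\omega)\le(\eta q/4)^2 .
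\end{align*}
The second bound gives, for all vectors $u$ and $y$,
\[
2|y^\T WG_{21}Uu|\le\frac{\eta q}2\|y\|\,\|G_{21}Uu\|\le\frac\eta4\big(\|G_{21}Uu\|^2+q^2\|y\|^2\big).
\]
Since $G_{12}G_{21}\preceq(G^2)_{11}$, we obtain
\[
\pm\big(\Gamma-(U^\T G_{11}U\oplus m\Sigma_W)\big)\preceq\frac\eta2\big(U^\T(G^2)_{11}U\oplus q^2I\big).
\]
For the first block, compress \eqref{eq:shift} by $U$. For the second, take the normalized trace of the $(2,2)$ block of \eqref{eq:shift}. For the third, \eqref{eq:mq} gives $\|mD\pm\frac\eta2q^2I\|\le2m$.
\end{proof}

\subsection{Removal of the weak part using inertia}\label{sec:weak}
We use two identities. For an invertible symmetric matrix $J$, the two Schur complements of $\left[\begin{smallmatrix}G^{-1}&P\\P^\T&J^{-1}\end{smallmatrix}\right]$ give
\begin{equation}\label{eq:inertia}
n_-(G^{-1}-PJP^\T)=n_-(J^{-1}-P^\T GP)-n_-(J^{-1}).
\end{equation}
For $J_0=\cH(I_r)=J_0^{-1}$, a symmetric $r\times r$ matrix $B$, and $\mu>0$, the Schur complement of the lower block gives
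\begin{equation}\label{eq:pair}
n_-\big(J_0-(B\oplus\mu I_r)\big)-n_-(J_0)=\#\{i\le r:\mu\lambda_i(B)>1\}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
For $u\in\R^d$ and $w\in\R^n$, we have
\[
2|u^\T U'V'w|\le\eta\|u\|^2+\frac\epsilon\eta\|V'w\|^2,\qquad \frac\epsilon\eta=\frac1{4m}.
\]
With $J_\pm=J_0\oplus(\pm\frac1{4m})I$, this means that
\[
PJ_-P^\T-\eta I\preceq\cH(A)\preceq PJ_+P^\T+\eta I .
\]
The function $n_-$ is nonincreasing in the semidefinite order. On the event of Lemma~\ref{lem:sand}, identity \eqref{eq:inertia} therefore yields
\begin{align*}
\cN(s+\eta)&\le n_-(G^{-1}-PJ_+P^\T)\le n_-(J_+^{-1}-\Gamma_+)-n_-(J_+^{-1}),\\
\cN(s-\eta)&\ge n_-(G^{-1}-PJ_-P^\T)\ge n_-(J_-^{-1}-\Gamma_-)-n_-(J_-^{-1}).
\end{align*}
The third blocks of $J_\pm^{-1}-\Gamma_\pm$ and $J_\pm^{-1}$ are $\pm2mI$ and $\pm4mI$, so their contributions cancel. By \eqref{eq:pair}, the right-hand sides equal $\cN_{UU^\T}(s-\eta)$ and $\cN_{UU^\T}(s+\eta)$, respectively.

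The first is at most $\cN_\Sigma(s-\eta)$, because $UU^\T\preceq\Sigma$. For the second, use $\Sigma\preceq UU^\T+\epsilon I$ and $m(s+2\eta)\epsilon\le\eta$ to get
\[
(s+2\eta)I-\frac{Z}{s+2\eta}-m(s+2\eta)\Sigma\ \succeq\ (s+\eta)I-\frac Z{s+\eta}-m(s+\eta)UU^\T .
\]
Thus $\cN_{UU^\T}(s+\eta)\ge\cN_\Sigma(s+2\eta)$.
\end{proof}

\subsection{Locations of the extreme eigenvalues}\label{sec:loc}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\delta=0$, then $A=0$ and $\rho_i=\lambda_1(Z)$, so the claim holds. Otherwise, set $\varrho=\sqrt{\rho_i}\ge\|X\|$ and $\eta=2C_0\delta\varrho$. With $c=1/(20C_0)$ we have $\eta\le\varrho/10$. The second condition in \eqref{eq:hyp} holds for every $s\le2\varrho$.

Apply Proposition~\ref{prop:count} at $s=\varrho+2\eta$. By \eqref{eq:counts}, $\cN_\Sigma(\varrho+\eta)<i$, and hence $\sqrt{\lambda_i(S)}\le\varrho+3\eta$.

If $\varrho-5\eta\ge\|X\|$, apply it also at $s=\varrho-3\eta$. Here $\cN_\Sigma(\varrho-\eta)\ge i$, and hence $\sqrt{\lambda_i(S)}>\varrho-4\eta$. In the remaining case, $\sqrt{\lambda_1(Z)}>\varrho-5\eta$.

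With probability at least $1-4e^{-t}$, we have thus shown that $|\sqrt{\lambda_i(S)\vee\lambda_1(Z)}-\varrho|\le5\eta$. Squaring gives the bound with $C=25C_0$. The exponents are treated in Appendix~\ref{app:opt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}(i) and (ii)]
A bounded reweighting preserves the hypotheses, so it suffices to treat the original model. Choose $t\to\infty$ so slowly that $\tau_t\le t\tau_1\to0$.

For (i), condition on a noise matrix with $\|X\|^2\le C_1$ and fix $\eta>0$. For large $n$, Proposition~\ref{prop:count} applies at all the points
\[
s_j=\|X\|+j\eta,\qquad 2\le j\le\lceil\sqrt{C_1}/\eta\rceil+2 .
\]
Its conclusions hold at all of them with probability tending to one, uniformly in $X$. Take any $i\le d$. By \eqref{eq:crude}, there is a first $j$ with $s_j-\eta\ge\sqrt{\rho_i}$, and it gives $\sqrt{\lambda_i(S)}\le\sqrt{\rho_i}+3\eta$. The last $j$ with $s_j+2\eta<\sqrt{\rho_i}$ gives $\sqrt{\lambda_i(S)}\ge\sqrt{\rho_i}-4\eta$. If no such $j$ exists, then $\|X\|\ge\sqrt{\rho_i}-4\eta$. Since the $\rho_i$ are bounded and $\eta$ is arbitrary, \eqref{eq:gen} follows.

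For (ii), Lemma~\ref{lem:conc} with $W=A$ and $B=I_n$ shows that
\[
\|AA^\T-\Sigma\|\le C(\sqrt{C_1\tau_t}+\tau_t)\to0
\]
with probability at least $1-e^{-t}$. Moreover, $\|A\|_F^2\le\frac{\beta_{(1)}}n\sum_j\alpha_j^2\le2\beta_{(1)}=o(n)$, except with exponentially small probability. We can therefore apply Lemma~\ref{lem:gauss} conditionally on $A$. As $\lambda_i(\Sigma)=\lambda_i(L)$ and $\psi$ is $1$-Lipschitz, Weyl's inequality gives \eqref{eq:white}. If $\beta_{(1)}=o(n/\log n)$, then $\tau_t\to0$ for $t=2\log n$. All failure probabilities are then summable, and the convergence is almost sure.
\end{proof}

\subsection{Necessity of the energy condition}\label{sec:nec}
We prove Theorem~\ref{thm:range}(iii). We select intense subpopulations whose Gram matrix is almost scalar, and show that one of them receives too much energy in the sample.

Along a subsequence, there are $\delta_0>0$ and $k=k_n$ with $\beta_{(k)}\log(ek)\ge\delta_0n$, where $k$ is either bounded or tends to infinity. We claim that there are a constant $\delta_1>0$ and sets $\cJ$ of $p=p_n$ components such that
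\begin{equation}\label{eq:J}
\beta_l\log(ep)\ge\delta_1n\quad(l\in\cJ),\qquad \lambda_1(L_{\cJ})\le\ell+o(1),\qquad \ell:=\min_{l\in\cJ}\pi_l\beta_l .
\end{equation}
Here $L_\cJ$ is the principal submatrix of $L$ indexed by $\cJ$.

If $k$ is bounded, take a single component of largest energy. Otherwise, cut $[0,C_1]$ into $\lfloor\sqrt k\rfloor$ equal intervals. Among the $k$ components of largest energy, there are $k'\ge\sqrt k$ whose diagonal entries $L_{ll}=\pi_l\beta_l$ lie in one interval. Their principal submatrix has squared Frobenius norm at most $k'C_1^2$. Choose $p=\lfloor k^{1/5}\rfloor$ of them uniformly at random. The off-diagonal part of the resulting submatrix has expected squared Frobenius norm at most $(p/k')^2k'C_1^2\le C_1^2k^{-1/10}$. Since $\log(ep)\ge\frac15\log(ek)$, some choice satisfies \eqref{eq:J}.

Call $l\in\cJ$ \emph{good} if the label $l$ occurs and the sum of $\alpha_j^2$ over its occurrences, excluding the first, is at least $n\pi_l-3$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{kb}. A chi-square variable with $h$ degrees of freedom is at least $h-1$ with probability at least $1/2$ \cite{cr}. As $n\pi_l\ge1$, each $l$ is good with probability at least $1/4$. It follows that at least $p/8$ components are good with probability at least $1/7$.

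Condition on the labels and on all amplitudes except the first one in each class. The first amplitudes are independent standard Gaussians, and each satisfies $\alpha^2\ge3+\log(ep)$ with probability at least $c/p$. Hence, with probability at least $(1-e^{-c/8})/7$, some $l\in\cJ$ satisfies
\[
\frac{\beta_l}n\sum_{j:z_j=l}\alpha_j^2\ge\pi_l\beta_l+\frac{\beta_l\log(ep)}n\ge\ell+\delta_1 .
\]

Now reweight by $g_l=g$ on $\cJ$ and $g_l=0$ elsewhere. On this event, $v_l^\T AA^\T v_l\ge g(\ell+\delta_1)$, so
\[
\sqrt{\lambda_1(S)}\ge\sqrt{g(\ell+\delta_1)}-\|X\|.
\]
In contrast, \eqref{eq:crude} and \eqref{eq:J} give $\sqrt{\rho_1}\le\sqrt{g\ell}+\|X\|+o(1)$ for the reweighted model. In the Gaussian regime, $\psi(x)\le b+x$ gives $\sqrt{\psi(\lambda_1(L))}\le\sqrt{g\ell}+\sqrt b+o(1)$. Since $\ell\le C_1$, a sufficiently large constant $g$ contradicts both \eqref{eq:gen} and \eqref{eq:white}.\hfill$\square$

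\section{Conclusion}
When the subpopulations of an SMM are not too intense or not too rare, its top eigenvalues are described by the matrix $M(x)$, for any noise independent of the labels and amplitudes. Besides correlations, energies and probabilities, this matrix records how the spikes are oriented relative to the noise. Under the assumptions of Theorem~\ref{thm:range}, including $n\pi_k\ge1$, the description is stable under bounded reweighting exactly when $\tau_1\to0$. Theorem~\ref{thm:crit} shows what can happen beyond this range: with about $\log n$ observations per subpopulation, sampling fluctuations create outliers even when every eigenvalue of $L$ is below the BBP threshold. Our results concern eigenvalues at or above the upper noise edge. We have not studied eigenvectors or tests that use more than the spectrum.

\appendices
\section{Concentration of mixture matrices}\label{app:conc}
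We use two standard results. First, independent symmetric random matrices $Y_j$ satisfy \cite[Lemma 3.4]{tropp}
\begin{equation}\label{eq:lieb}
\E\Tr\exp\Big(\sum_jY_j\Big)\le\Tr\exp\Big(\sum_j\log\E e^{Y_j}\Big).
\end{equation}
Second, let $f$ be a convex $1$-Lipschitz function of independent vectors of norm at most $\mu$. Talagrand's convex distance inequality \cite[Theorem 4.1.1]{tal} implies that
\begin{equation}\label{eq:tal}
\mathbb P(|f-\operatorname{median}f|\ge y)\le4e^{-y^2/(16\mu^2)} .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $W\in\R^{p\times n}$ be a mixture matrix, let $B\in\R^{n\times n}$ be deterministic and symmetric, and let $t\ge1$. With the notation \eqref{eq:omega}, we have with probability at least $1-e^{-t}$ that
\[
\Delta(B):=\Big\|WBW^\T-\frac{\Tr B}n\Sigma_W\Big\|\le C\Big(\sqrt{\omega_t(W)\|\Sigma_W\|}\,\frac{\|B\|_F}{\sqrt n}+\omega_t(W)\|B\|\Big).
\]
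\end{lemma}
\begin{proof}
By Markov's inequality, it suffices to bound $\|\Delta(B)\|_{L^t}$. We may assume that $\|B\|=1$ and $\omega:=\omega_t(W)>0$. Let $a_j$ be the columns of $W$, and put
\[
\sigma^2=\|\Sigma_W\|,\qquad F=\|B\|_F/\sqrt n,\qquad R^2=\E\|WB\|^2<\infty .
\]
Fix $0<\theta\le1/(4\omega)$.

\textbf{Step 1: A weighted Laplace bound.} Choose orthonormal coordinates in which $w_{(k)}$ is supported on the first $\min(k,p)$ coordinates, for every $k$. Let $\Lambda=\Diag(t+\log l)_{l\le p}$, and write $\tilde x=\Lambda^{1/2}x$ for vectors $x$. Then
\begin{equation}\label{eq:tilde}
\|\tilde w_k\|^2\le\omega,\qquad \E\,\tilde w_{z_j}\tilde w_{z_j}^\T\preceq\frac{\sigma^2}n\Lambda .
\end{equation}
For independent symmetric matrices $Y_j$ and $\nu\ge0$, we claim that
\begin{equation}\label{eq:laplace}
\sum_j\log\E e^{\theta\Lambda^{1/2}Y_j\Lambda^{1/2}}\preceq\nu\Lambda
\quad\Longrightarrow\quad
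\Big\|\lambda_1\Big(\sum_jY_j\Big)\vee0\Big\|_{L^t}\le\frac{\nu+3}\theta .
\end{equation}
The same holds in dimension $2p$ with $\Lambda\oplus\Lambda$ in place of $\Lambda$.

Indeed, if $\theta\lambda_1(\sum_jY_j)\ge\nu+y$, then $\Lambda^{1/2}(\theta\sum_jY_j-(\nu+y)I)\Lambda^{1/2}$ has a nonnegative eigenvalue, so its trace exponential is at least $1$. By \eqref{eq:lieb} and monotonicity of the trace exponential, in either dimension this event has probability at most
\[
2\Tr e^{-y\Lambda}\le4e^{-yt}\le e^{-(y-2)t}\qquad(y\ge2).
\]
A standard exponential variable has $L^t$ norm at most $t$, which proves \eqref{eq:laplace}.

\textbf{Step 2: The diagonal.} For $|y|\le1/4$, we have $\E e^{y\alpha_j^2}=(1-2y)^{-1/2}\le1+y+4y^2$. Together with $\log Q\preceq Q-I$, this gives, for $\vartheta=\pm\theta B_{jj}$,
\[
\log\E e^{\vartheta\tilde a_j\tilde a_j^\T}\preceq(\vartheta+4\vartheta^2\omega)\,\E\,\tilde w_{z_j}\tilde w_{z_j}^\T .
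\]
Apply \eqref{eq:laplace} to the matrices $\pm B_{jj}a_ja_j^\T$ and the constant summand $\mp\frac{\Tr B}n\Sigma_W$. The terms linear in $\vartheta$ cancel, so we can take $\nu=4\theta^2\omega\sigma^2F^2$. The operator norm of $\sum_jB_{jj}a_ja_j^\T-\frac{\Tr B}n\Sigma_W$ therefore has $L^t$ norm at most $8\theta\omega\sigma^2F^2+6/\theta$.

\textbf{Step 3: The mean of the off-diagonal part.} For $\cJ\subset\{1,\dots,n\}$, put
\[
u_j=\sum_{l\notin\cJ}B_{jl}a_l,\qquad f_\cJ=\Big\|\sum_{j\in\cJ}a_ju_j^\T\Big\|=\|W_\cJ B_{\cJ,\cJ^c}W_{\cJ^c}^\T\|,
\]
where $W_\cJ$ consists of the columns indexed by $\cJ$. The matrix $\sum_{j\ne l}B_{jl}a_ja_l^\T$ is four times the average of $\sum_{j\in\cJ}a_ju_j^\T$ over all $\cJ$. It thus suffices to bound $f_\cJ$ uniformly in $\cJ$.

Condition on $W_{\cJ^c}$ and take $Y_j=\cH(a_ju_j^\T)$ for $j\in\cJ$. With $w=w_{z_j}$, integration over $\alpha_j$ gives
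\[
\E_{\alpha_j}e^{\theta\cH(\tilde a_j\tilde u_j^\T)}
=\exp\Big(\frac{\theta^2}2\|\tilde u_j\|^2\tilde w\tilde w^\T\Big)\oplus\exp\Big(\frac{\theta^2}2\|\tilde w\|^2\tilde u_j\tilde u_j^\T\Big).
\]
By convexity of the scalar exponential, the first block is at most $I+\omega^{-1}(e^{\theta^2\omega\|\tilde u_j\|^2/2}-1)\tilde w\tilde w^\T$. The second block is a function of the fixed matrix $\tilde u_j\tilde u_j^\T$, so the logarithm of its mean is at most $\frac12\theta^2\omega\,\tilde u_j\tilde u_j^\T$. By \eqref{eq:tilde}, we can use \eqref{eq:laplace} with
\[
\nu=\frac{\sigma^2}{n\omega}\sum_{j\in\cJ}\big(e^{\theta^2\omega\|\tilde u_j\|^2/2}-1\big)+\frac{\theta^2\omega}2\|W_{\cJ^c}B_{\cJ^c,\cJ}\|^2 .
\]
Given the labels, $\tilde u_j$ is a centered Gaussian vector whose covariance has trace at most $\omega\|Be_j\|^2$. Hence
\[
\E e^{\theta^2\omega\|\tilde u_j\|^2/2}\le(1-\theta^2\omega^2\|Be_j\|^2)^{-1/2}\le1+\theta^2\omega^2\|Be_j\|^2 .
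\]
Also, $W_{\cJ^c}B_{\cJ^c,\cJ}$ is a submatrix of $\E[WB\mid W_{\cJ^c}]$, so its expected squared norm is at most $R^2$. Averaging over $W_{\cJ^c}$ yields
\[
\E f_\cJ\le\theta\omega(\sigma^2F^2+R^2)+3/\theta .
\]

\textbf{Step 4: Higher moments of the off-diagonal part.} Let $f$ be convex and $1$-Lipschitz for the Frobenius norm, and let $\mu=\|w_{(1)}\|$. Given the labels, $f(W)$ is a $\mu$-Lipschitz function of the Gaussian amplitudes. Its conditional mean is a convex $1$-Lipschitz function of $(w_{z_1},\dots,w_{z_n})$. Gaussian concentration and \eqref{eq:tal} give
\begin{equation}\label{eq:convex}
\|f(W)-\E f(W)\|_{L^t}\le C\mu\sqrt t\le C\sqrt\omega .
\end{equation}

As a function of $W_\cJ$, the quantity $f_\cJ$ is convex with Lipschitz constant $\|W_{\cJ^c}B_{\cJ^c,\cJ}\|$. By \eqref{eq:convex}, this constant has $L^t$ norm at most $R+C\sqrt\omega$. The conditional mean $\E[f_\cJ\mid W_{\cJ^c}]$ is convex in $W_{\cJ^c}$, with Lipschitz constant $\E\|W_\cJ B_{\cJ,\cJ^c}\|\le R$. Two applications of \eqref{eq:convex} now give
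\[
\|f_\cJ\|_{L^t}\le\E f_\cJ+C(\sqrt\omega R+\omega).
\]
Combining Steps 2--4 with $1/\theta=4\omega+\sqrt\omega(\sigma F+R)$, we obtain
\begin{equation}\label{eq:self}
\|\Delta(B)\|_{L^t}\le C\big(\sqrt\omega(\sigma F+R)+\omega\big).
\end{equation}

\textbf{Step 5: Elimination of $R$.} Apply \eqref{eq:self} to $B^2$. Since $\|B^2\|_F\le\|B\|_F$ and $\|WB^2\|\le\|WB\|$,
\[
R^2=\E\|WB^2W^\T\|\le\sigma^2F^2+C\big(\sqrt\omega(\sigma F+R)+\omega\big).
\]
Thus $R\le C(\sigma F+\sqrt\omega)$. Substituting this into \eqref{eq:self} proves the lemma.
\end{proof}

\section{Limits under Gaussian noise}\label{app:gauss}
The following lemma is essentially known \cite{huang,shmalo}. We include a proof because we need a uniform and summable probability bound.

\begin{lemma}\label{lem:gauss}
In the Gaussian regime, fix $C_2,\delta>0$ and positive sequences $i_n,f_n=o(n)$. Uniformly over deterministic $A$ with $\|A\|\le C_2$ and $\|A\|_F^2\le f_n$, the inequality
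\[
\max_{i\le i_n}\big|\lambda_i\big((X+A)(X+A)^\T\big)-\psi(\lambda_i(AA^\T))\big|\le\delta
\]
fails with probability exponentially small in $n$.
\end{lemma}
\begin{proof}
Discard the singular values of $A$ below $(f_n/n)^{1/4}$. This changes all singular values by $o(1)$ and leaves rank $r\le\sqrt{nf_n}=o(n)$. By orthogonal invariance of $X$, we may take $A=O_1DO_2^\T$. Here $D$ is the $r\times r$ diagonal matrix of singular values, and $O_1,O_2$ are Haar frames independent of each other and of $X$.

We use the classical facts that $\|X\|^2\to b$ and that the spectral distribution of $Z$ tends to the Marchenko--Pastur law $\mu_\gamma$, with exponentially small probabilities for deviations of fixed size \cite{agz}. Let $T(x)=\int\frac y{x-y}\,d\mu_\gamma(y)$. For fixed $s>\sqrt b$, the normalized traces of $G_{11}(s)$ and $G_{22}(s)$ tend to
\[
m_1=\int\frac s{s^2-y}\,d\mu_\gamma(y),\qquad m_2=\frac{1+\gamma T(s^2)}s .
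\]
The Marchenko--Pastur equation gives $m_1m_2=T(s^2)$. It also shows that, for $x>b$, we have $T(x)\ell>1$ if and only if $\psi(\ell)>x$.

Fix $\delta'\in(0,1)$. By concentration on the sphere, the quadratic form of $(O_1\oplus O_2)^\T G(s)(O_1\oplus O_2)$ at a fixed unit vector deviates from that of $m_1I\oplus m_2I$ by a fixed amount with exponentially small probability. A $1/4$-net of the unit sphere of $\R^{2r}$ needs only $9^{2r}=e^{o(n)}$ points. Thus, with $P=O_1D\oplus O_2$ and outside an exponentially small event,
\[
(1-\delta')(m_1D^2\oplus m_2I)\preceq P^\T G(s)P\preceq(1+\delta')(m_1D^2\oplus m_2I).
\]
Since $\cH(A)=PJ_0P^\T$, identities \eqref{eq:inertia} and \eqref{eq:pair} place $\cN(s)$ between the two numbers $\#\{i:\psi((1\pm\delta')^2D_{ii}^2)>s^2\}$. Taking $\delta'$ small and using a fine finite grid of values of $s$ proves the claim with $\lambda_i(S)\vee b$ in place of $\lambda_i(S)$. Finally, $\lambda_i(S)\ge\lambda_{i_n+r}(Z)$ for $i\le i_n$. The right-hand side tends to $b$, again with exponential bounds, because $i_n+r=o(n)$.
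\end{proof}

\section{A critical number of subpopulations}\label{app:crit}
We prove Theorem~\ref{thm:crit}. The function $\cI$ is an increasing homeomorphism from $[1,\infty)$ onto $[0,\infty)$. Hence $\ell_\chi$ is finite and continuous in $\chi$. Taking all $x_l=\cI^{-1}(\chi)>1$ shows that $\ell_\chi>\lambda_1(L_0)$.

The rank of $A$ is at most $NK_0=o(n)$. By Lemma~\ref{lem:gauss}, it therefore suffices to show that $\lambda_i(AA^\T)\to\ell_\chi$ in probability for every fixed $i$. We have
\[
AA^\T=\sum_{a,l}\frac{N\beta_l^0}n\,E_{a,l}\,v_{a,l}v_{a,l}^\T,\qquad E_{a,l}=\sum_{j:z_j=(a,l)}\alpha_j^2 .
\]

\paragraph{Poissonization}
With the normalization $1/n$ kept fixed, this matrix increases when observations are added. Poisson variables with means $n\pm n^{2/3}$ lie on either side of $n$ with probability tending to one. So it suffices to treat a Poisson number of observations with mean $n'\sim n$.

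The $E_{a,l}$ are then independent compound Poisson variables with rates $\nu_l=n'p_l/N\sim p_l(\log N)/\chi$. Put $\hat x_{a,l}=E_{a,l}/\nu_l$. The groups are orthogonal, so the nonzero spectrum of $AA^\T$ is the union over $a$ of the nonzero spectra of
\[
\frac{n'}n\,L_0^{1/2}\Diag(\hat x_a)L_0^{1/2}.
\]
For $\theta<1/2$, we have $\log\E e^{\theta E_{a,l}}=\nu_l((1-2\theta)^{-1/2}-1)$. The supremum of $\theta x-(1-2\theta)^{-1/2}+1$ is attained at $1-2\theta=x^{-2/3}$ and equals $\cI(x)$. Chernoff's bound and Cram\'er's theorem \cite{dz} thus give, for each $x\ge1$,
\begin{equation}\label{eq:cramer}
e^{-\nu_l(\cI(x)+o(1))}\le\mathbb P(\hat x_{a,l}\ge x)\le e^{-\nu_l\cI(x)} .
\end{equation}

\paragraph{Upper bound}
By \eqref{eq:cramer}, each $\nu_l\cI(\hat x_{a,l}\vee1)$ is stochastically dominated by a standard exponential variable. Their sum over $l$ is dominated by a Gamma variable of shape $K_0$. For $\chi'>\chi$, it follows that
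\[
\mathbb P\Big(\sum_lp_l\,\cI(\hat x_{a,l}\vee1)>\chi'\Big)\le N^{-\chi'/\chi+o(1)} .
\]
A union bound over the $N$ groups gives $\lambda_1(AA^\T)\le\ell_{\chi'}+o(1)$ with probability tending to one.

\paragraph{Lower bound}
For $0<\chi'<\chi$, let $x$ attain $\ell_{\chi'}$. By \eqref{eq:cramer}, a group satisfies $\hat x_a\ge x$ coordinatewise with probability at least $N^{-\chi'/\chi+o(1)}$. The groups are independent, so the number of such groups tends to infinity in probability. Hence $\lambda_i(AA^\T)\ge\ell_{\chi'}-o(1)$ with probability tending to one. Letting $\chi'\to\chi$ in both bounds completes the proof.\hfill$\square$

\section{Optimality of the exponents: a worked example}\label{app:opt}
\paragraph{Setup}
Let $N\to\infty$, and put $n=N^4$, $r=N^2$, $d=K=r+1$ and $v_k=e_k$. Take $\pi_k=1/(2r)$ and $\beta_k=2N$ for $k\le r$, and take $\pi_{r+1}=1/2$ and $\beta_{r+1}=2$. Let the first $r$ rows of $X$ be $X_1=[\,I_r\ \ 0\,]$, and let its last row be zero. For fixed $t$,
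\[
\tau_t=O(N^{-3}\log N),\qquad \kappa_t=O(N^{-2}\log N).
\]

\paragraph{The prediction}
Here \eqref{eq:M} becomes
\[
M(x)=\Big(1+\frac{N^{-2}}{x-1}\Big)\Big(\frac{N^{-1}}{x-1}I_r\oplus\frac1x\Big).
\]
The last entry equals $1$ at $x=1+N^{-1}$, and the others equal $1$ at $x=1+N^{-1}+O(N^{-2})$. Thus $\rho_1=1+N^{-1}+O(N^{-2})$.

\paragraph{The eigenvalue}
Let $A_1$ consist of the first $r$ rows of $A$, and let $a^\T$ be its last row. They are supported on disjoint columns, so
\[
S=\begin{bmatrix}(X_1+A_1)(X_1+A_1)^\T&X_1a\\(X_1a)^\T&\|a\|^2\end{bmatrix}.
\]
Apply Lemma~\ref{lem:conc} to $W=A_1$, for which $\Sigma_W=N^{-1}I_r$, with $B=I_n$ and with $B=X_1^\T X_1$. It shows that $\|A_1A_1^\T-N^{-1}I_r\|$ and $\|A_1X_1^\T\|$ are $o(N^{-1})$ in probability. By Chebyshev's inequality, $N(\|a\|^2-1)\to0$ and $N\|X_1a\|\to1$ in probability. Consequently,
\[
N(\lambda_1(S)-1)\to\lambda_1\begin{bmatrix}1&1\\1&0\end{bmatrix}=\frac{1+\sqrt5}2\quad\text{in probability.}
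\]
The error $\lambda_1(S)-\rho_1$ is therefore of order $N^{-1}$. With either exponent increased, Theorem~\ref{thm:main} at $t=3$ would bound it by $o(N^{-1})$ with probability greater than $1/2$, which is impossible.\hfill$\square$

\end{document}
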